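# A TWO-THIRDS LAW FOR THE LOCAL CONVERGENCE OF ADMM ON TOTAL VARIATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the local convergence of ADMM on anisotropic total variation (TV) regression depends on the image resolution $N$ and the penalty parameter $\rho$. We assume that the solution is nondegenerate and piecewise constant on a coarse rectilinear partition, in dimension $d\ge2$. We show that the speed of ADMM, meaning minus the logarithm of its rate, has exact order $\min\{\rho/N^2,\ \rho^{-1/2},\ N/\rho\}$, for every such partition and every $\rho>0$. The best penalty therefore has order $N^{4/3}$, and it needs $\Theta(N^{2/3})$ iterations per digit. The Friedrichs angle and the square root of the condition number both predict order $N$. The result covers denoising and designs with far fewer rows than columns. For a straight edge we also compute the leading constants.

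***Index Terms*—** ADMM, total variation, linear convergence, Friedrichs angle, parameter selection

## 1 Introduction

ADMM is a standard solver for the TV-penalized regression problem

$$\underset{w\in\mathbb R^p,\ z\in\mathbb R^q}{\text{minimize}}\ \ \tfrac12\|Xw-y\|^2+\lambda\|z\|_1\quad\text{subject to}\quad Kw=z,\tag{1}$$

where $X\in\mathbb R^{n\times p}$ and $K$ is the discrete gradient. Dohmatob, Eickenberg, Thirion and Varoquaux [1] express its local rate as the spectral radius of a Jacobian. For anisotropic penalties and large $\rho$, they identify the optimal rate with the cosine of a Friedrichs angle. Their imaging experiment uses weights made of a few flat regions on a voxel grid.

This suggests a question. *If the regions stay fixed and the grid is refined, how fast is optimally tuned ADMM, and is the Friedrichs rate the best it can do?*

Theorem 1 (section 2) answers it. At resolution $N$, the Friedrichs rate costs $\Theta(N)$ iterations per digit, while optimally tuned ADMM costs $\Theta(N^{2/3})$. The exponent comes from slowly damped waves concentrated along the boundaries of the regions.

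### 1.1 Notation and terminology

Fix integers $d,m\ge2$. Images are functions on the grid $\{1,\dots,mN\}^d$, so $p=(mN)^d$. The matrix $K$ has one forward difference for each of the $q$ grid edges.

The grid is divided into $m^d$ cubic *cells* of side $N$. A *face* is the set of $N^{d-1}$ edges joining two adjacent cells. A *cartoon* is a nonconstant image that is constant on each cell.

The *jump set* of a cartoon $w^*$ is the support of $Kw^*$, which is a union of faces. Removing it leaves $h$ connected *regions*, with $2\le h\le m^d$. Let $D$ be the coordinate projector onto the jump set, and put

$$J=2D-I,\qquad K_1=DK,\qquad K_0=(I-D)K,\qquad \mathcal F=\ker K_0 .$$

Thus $\dim\mathcal F=h$. Let $\theta_F$ be the Friedrichs angle between $\operatorname{Im}K$ and $\operatorname{Im}D$.

Norms are euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The positive constants $c,C,C_i,N_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, $m$ and the constant $a_0$ below.

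### 1.2 The ADMM iterates for problem (1)

With penalty $\rho>0$ and scaled dual variable $u$, the iterates are

$$\begin{aligned}
w^{k+1}&=(\rho K^TK+X^TX)^{-1}\big(\rho K^T(z^k-u^k)+X^Ty\big),\\
v^{k+1}&=Kw^{k+1}+u^k,\qquad z^{k+1}=\operatorname{soft}_{\lambda/\rho}(v^{k+1}),\qquad u^{k+1}=v^{k+1}-z^{k+1}.
\end{aligned}$$

**Assumptions.**

**(A1)** A cartoon $w^*$ is a nondegenerate solution of (1). That is, $X^T(y-Xw^*)=\lambda K^T\beta$, where $\beta=\operatorname{sign}(Kw^*)$ on the jump set and $|\beta_e|<1$ elsewhere.

**(A2)** For all $w$,

$$\|w\|^2\le a_0\big(\|Xw\|^2+N^{4/3}\|K_0w\|^2\big),\qquad \|Xw\|^2\le a_0\big(\|w\|^2+N^{4/3}\|K_0w\|^2\big).$$

By (A2), $X$ is injective on $\mathcal F$, so the iterates are well defined. By (A1), $v^*=Kw^*+(\lambda/\rho)\beta$ is a fixed point, and it satisfies the condition $\epsilon(x^*)>0$ of [1]. Soft-thresholding is affine on a ball around $v^*$. On that ball, $v^{k+1}-v^*=M(v^k-v^*)$, where

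$$G=K(K^TK+\rho^{-1}X^TX)^{-1}K^T,\qquad M=GJ+I-D=\tfrac12\big(I+(2G-I)J\big).\tag{2}$$

The matrix $M$ has the same nonzero eigenvalues as the Jacobian in [1].

Since $\|(2G-I)J\|\le1$, the ball is invariant, and $M^k$ converges to the orthogonal projector $M^\infty$ onto $\ker(I-M)$. The *local rate* $r(\rho)$ is the spectral radius of $M-M^\infty$. The *speed* is

$$\gamma(\rho)=-\log r(\rho).$$

Asymptotically, one digit of accuracy costs $(\log10)/\gamma(\rho)$ iterations.

### 1.3 Examples: Some instances of the assumptions

**Denoising a region.** Let $X=I$ and $m=3$, and let $y$ be the indicator of the central cell plus noise $\varepsilon$. Then (A2) is trivial, and (A1) holds if $\lambda\le cN$ and $\|\varepsilon\|_\infty\le c\lambda/N$. In particular, the noise amplitude can be independent of $N$.

To construct $\beta$, let the outer cells emit equal amounts of flow, $2d$ in total. Route it symmetrically to the central cell along shortest paths of cells. The faces of the central cell carry $1$, and the other faces carry less. Interpolate linearly between opposite faces, with value $0$ on the outer boundary. This gives a field $\beta^0$ for which $K^T\beta^0=O(1/N)$ is constant on each region. Moreover $1-|\beta^0_e|\gtrsim\delta_e/N$, where $\delta_e$ is the distance from $e$ to the jump set along its grid line, capped at $N$.

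The noise minus its regional means equals $K^T\beta^1$ for a field with $|\beta^1_e|\lesssim\delta_e\|\varepsilon\|_\infty$. To get it, balance the cell means by an interpolated flow that avoids the jump set, then sum the remainder within each cell one coordinate at a time. Now take $\beta=\beta^0+\beta^1/\lambda$.

**Designs with $n\ll p$.** Let $X$ have independent $\mathcal N(0,1/n)$ entries. For a bounded set $T$ and a standard Gaussian vector $g$, the matrix deviation inequality [16] states that

$$\mathbb E\sup_{w\in T}\big|\|Xw\|-\|w\|\big|\lesssim n^{-1/2}\,\mathbb E\sup_{w\in T}|\langle g,w\rangle| .$$

Take $T=\{\|w\|^2+N^{4/3}\|K_cw\|^2\le1\}$, where $K_c$ keeps only the edges inside cells. The square of the last expectation is at most $\operatorname{tr}(I+N^{4/3}K_c^TK_c)^{-1}\lesssim N^{d-4/3}\log N$. So (A2) holds with high probability, for all cartoons at once, when $n\gg N^{d-4/3}\log N$.

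Assumption (A1) is a separate condition on the data. By strict complementarity in linear programming, it holds for some $y$ whenever $w^*$ is the unique minimizer of $\|Kw\|_1$ subject to $Xw=Xw^*$.

## 2 Our contributions

### 2.1 Preliminaries

The spectrum of $M$ is governed by the quadratic pencil

$$Q(s)=s^2K_1^TK_1-s\rho^{-1}X^TX+K_0^TK_0 .$$

We call $s$ a *root* if $Q(s)$ is singular. To study roots of size $\omega>0$, we rescale the jump edges:

$$K_\omega=K_0+\omega K_1,\qquad G_\omega=K_\omega\big(K_\omega^TK_\omega+\tfrac\omega\rho X^TX\big)^{-1}K_\omega^T,\qquad Z_\omega=(2G_\omega-I)J .$$

The symbol $K_1$ always means $DK$. At $\omega=1$, the three rescaled matrices are $K$, $G$ and $2M-I$.

**Lemma 2.1.** *A number $s\notin\{0,-\omega\}$ is a root if and only if $\zeta=(\omega-s)/(\omega+s)$ is an eigenvalue of $Z_\omega$. In particular, the eigenvalues of $M$ other than $0$ and $1$ are the numbers $1/(1+s)$ with $s$ a nonzero root.*

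*Proof.* Given $x$, define $w$ by $(K_\omega^TK_\omega+\frac\omega\rho X^TX)w=K_\omega^TJx$. The equation $Z_\omega x=\zeta x$ reads $2K_\omega w=(J+\zeta)x$, or

$$x=(\omega+s)(K_1w-s^{-1}K_0w).$$

With this $x$, the equation defining $w$ becomes $(\omega/s)Q(s)w=0$. If $x\ne0$, then $w\ne0$. Conversely, if $Q(s)w=0$ and $x=0$, then $Kw=0$ and $Xw=0$, so $w=0$. The last claim is the case $\omega=1$, since $Q(-1)\succ0$. □

**Lemma 2.2.** *The following inequalities hold:*

$$\|K_1w\|^2\lesssim\ell^{-1}\|w\|^2+\ell\|K_0w\|^2\qquad(1\le\ell\le N),\tag{3}$$

$$\|w\|^2\lesssim N^2\|K_0w\|^2\qquad(w\perp\mathcal F),\tag{4}$$

$$\|w\|^2\lesssim N^2\|K_0w\|^2+N\|K_1w\|^2\qquad(w\perp\mathbf 1).\tag{5}$$

*Proof.* Every real sequence satisfies $f_1^2\le\frac2j\sum_{i\le j}f_i^2+2j\sum_{i<j}(f_{i+1}-f_i)^2$. Apply this with $j=\lceil\ell\rceil$ on the grid lines entering each cell. It bounds the sum of $w^2$ over the boundary pixels of the cells by the right side of (3), using only edges inside cells. This proves (3).

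Let $\bar w$ be the cellwise mean of $w$. The Poincaré inequality on a cube gives $\|w-\bar w\|^2\lesssim N^2\|K_0w\|^2$. Apply the boundary estimate to $w-\bar w$ with $\ell=N$. For two cells with means $\alpha,\alpha'$ and common face $F$, it gives

$$N^{d-1}(\alpha-\alpha')^2\lesssim N\|K_0w\|^2+\sum_{e\in F}(Kw)_e^2 .$$

Chaining this inequality within each region gives (4). Chaining it over all cells gives (5). □

Let $\sigma_1\le\sigma_2\le\cdots$ be the min–max values, in $[0,\infty]$, of $\|K_0w\|^2/\|K_1w\|^2$ on $\mathbb R^p$ modulo constants. They are discrete Steklov eigenvalues. Let $P_\omega$ be the orthogonal projector onto $\operatorname{Im}K_\omega$.

**Lemma 2.3.** *The nonzero eigenvalues of $DP_\omega D$ are the nonzero numbers $\omega^2/(\omega^2+\sigma_j)$. Moreover $\sigma_j=0$ for $j<h$, and*

$$\sigma_j\asymp j^{1/(d-1)}/N\qquad\text{for } h\le j\le(N/6)^{d-1}.$$

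*Proof.* The matrices $DP_\omega D$ and $P_\omega DP_\omega$ have the same nonzero eigenvalues. The Rayleigh quotient of the latter at $K_\omega w$ is $\omega^2\|K_1w\|^2/(\omega^2\|K_1w\|^2+\|K_0w\|^2)$. This gives the first claim. The second follows from $\dim\mathcal F=h$.

For the upper bound, take an integer $\ell\ge3$. Inside one cell, place $\lfloor N/\ell\rfloor^{d-1}$ disjoint cubes of side $\ell$ against a jump face. On each cube, take $1/\ell$ times the distance to its other $2d-1$ boundary layers, and extend by zero. These functions have gradients with disjoint supports. Each satisfies $\|K_0w\|^2\lesssim\ell^{d-2}$ and $\|K_1w\|^2\gtrsim\ell^{d-1}$. Hence $\sigma_j\lesssim1/\ell$ for $j\le\lfloor N/\ell\rfloor^{d-1}$.

For the lower bound, take an integer $\ell\le N$ and split each cell into boxes with sides in $[\ell,2\ell]$. At most $C(N/\ell)^{d-1}$ boxes touch the boundary of a cell. If $w$ has mean zero on each of them, the trace and Poincaré inequalities on these boxes give $\|K_1w\|^2\lesssim\ell\|K_0w\|^2$. Hence $\sigma_j\gtrsim1/\ell$ for $j>C(N/\ell)^{d-1}$. For bounded $j\ge h$, use $\sigma_h\gtrsim1/N$, which follows from (3) and (4). □

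The matrix $M$ need not be normal, so an approximate eigenvector does not prove that a slow eigenvalue exists. The next lemma supplies true eigenvalues. Its triangular truncation argument adapts an idea of Kahan [14].

**Lemma 2.4.** *Let $c_0=10^{-4}$. Let $R\in\mathbb R^{q\times q}$ be symmetric with $\|R\|\le1$, and put $Z=RJ$ and $\Gamma=(I-R^2)^{1/2}$. Suppose that*

- *$\delta:=\|\Gamma D\|\le c_0/\log_2(2q)$, and*
- *$\|DRx\|\le c_0\|x\|$ on a nonzero subspace $\mathcal W\subseteq\operatorname{Im}D$.*

*Then there is $V\in\mathbb C^{q\times k}$ with $k\ge\dim\mathcal W$ orthonormal columns such that:*

*(i) $\|V^*g\|\le2\|(I-R)g\|$ for all $g\in\operatorname{Im}D$;*

*(ii) $Z$ has an eigenvalue $\zeta$ with $|\zeta^2+1|\le\frac12$ and $0\le1-|\zeta|^2\le200\,\|\Gamma DV\|_F^2/k$.*

*Proof.* Put $B=Z^2+I$ and $B_\pm=B\pm iZ$. Since $Z^TZ=I-J\Gamma^2J$ and $\Gamma$ commutes with $R$,

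$$B^TZ-Z^TB=2J(\Gamma^2DR-RD\Gamma^2)J .$$

This matrix has norm at most $4\delta$. Also $\|x\|\le\|Bx\|+\|Zx\|$, so $B^TB+Z^TZ\succeq\frac12I$. The identity

$$B_\pm^*B_\pm=B^TB+Z^TZ\pm i(B^TZ-Z^TB)$$

now gives $\|B_\pm^{-1}\|\le2$. Clearly $\|B_\pm\|\le3$. Hence $U=B_-B_+^{-1}$ satisfies

$$\|U^*U-I\|\le32\delta,\qquad\|U^*-U^{-1}\|\le192\delta,\qquad U+I=2B_+^{-1}B .$$

Work in a Schur basis of $Z$. Both $U$ and $U^{-1}$ are upper triangular there. Let $U_0$ be the diagonal part of $U$. Then $(U-U_0)^*$ is the strictly lower triangular part of $U^*-U^{-1}$.

Taking the strictly lower part multiplies the norm by at most $\lceil\log_2q\rceil$. Indeed, dyadic subdivision writes it as a sum of that many matrices, each made of blocks on disjoint rows and columns. Therefore $\|U-U_0\|\le192c_0$.

Choose the Schur basis so that the diagonal entries of $U_0$ within $\frac14$ of $-1$ come first. Let $k$ be their number, and let $V$ consist of the first $k$ basis vectors. For $x\in\mathcal W$ we have $Bx=2RDRx+\Gamma^2x$, so $\|Bx\|\le3c_0\|x\|$. It follows that $\|(U_0+I)x\|\le204c_0\|x\|$, also on the complexification of $\mathcal W$. This forces $k\ge\dim\mathcal W$.

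Write $ZV=V\Lambda$. Then $\|\Lambda\|\le1$ and

$$\|\Lambda^2+I\|=\tfrac12\|B_+(U+I)V\|\le\tfrac32\big(\tfrac14+192c_0\big)\le\tfrac12 .$$

Consequently $(\Lambda-I)^{-1}=(\Lambda+I)(\Lambda^2-I)^{-1}$ has norm at most $2$. For $g\in\operatorname{Im}D$ we have $(\Lambda^*-I)V^*g=V^*J(R-I)g$, which proves (i).

For (ii), put $Y=\Gamma V$ and $F=2R\Gamma DV$. The relation $ZV=V\Lambda$ gives $Y\Lambda+RY=F$, and hence

$$(I+R^2)Y=Y(\Lambda^2+I)-F\Lambda+RF .$$

Thus $\|Y\|\le8\|\Gamma DV\|$ and $\|\Gamma JV\|\le10\|\Gamma DV\|$, in both the spectral and the Frobenius norm. We have $\Lambda^*\Lambda=I-S$, where $S=(\Gamma JV)^*(\Gamma JV)$ and $\|S\|\le100\delta^2\le\frac12$. So the eigenvalues $\zeta_j$ of $\Lambda$ satisfy

$$\sum_j(1-|\zeta_j|^2)\le-\log\det(I-S)\le2\operatorname{tr}S\le200\|\Gamma DV\|_F^2 .$$

One of them satisfies (ii). □

### 2.2 Behavior of ADMM around cartoons

Define

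$$\varphi=\varphi_N(\rho)=\min\Big\{\frac\rho{N^2},\ \frac1{\sqrt\rho},\ \frac N\rho\Big\}.$$

The three terms are active on $(0,N^{4/3}]$, $[N^{4/3},N^2]$ and $[N^2,\infty)$ respectively.

**Theorem 1.** *Assume (A1) and (A2), and let $N\ge N_0$. The following hold for every $\rho>0$.*

*(a) **Linear convergence with a uniform prefactor.** For all $k\ge0$,*

$$\|M^k-M^\infty\|\le2e^{-ck\varphi}.$$

*(b) **A matching slow eigenvalue.** $M$ has an eigenvalue, different from $1$, whose real part is at least $1-C\varphi$.*

*(c) Consequently $\gamma(\rho)\asymp\varphi_N(\rho)$, and:*

*(1) **Two-thirds law.** $\sup_\rho\gamma(\rho)\asymp N^{-2/3}$, and this order is attained exactly when $\rho\asymp N^{4/3}$.*

*(2) **Relaxation does not improve the exponent.** For $0<\alpha\le2$, the matrix $(1-\alpha)I+\alpha M$ has an eigenvalue, different from $1$, of modulus at least $1-CN^{-2/3}$.*

*(3) **The Friedrichs rate is not optimal.** We have $-\log\cos\theta_F\asymp1/N$.*

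Informally, the term $\rho/N^2$ comes from diffusion inside the regions, and $N/\rho$ from the relaxation of their gray levels. The middle term comes from waves in a layer of width $\ell$ around the jump set. At each step such a wave loses a fraction of order $\ell/\rho+1/\ell$ of its energy, which is smallest at $\ell=\sqrt\rho$.

*Proof of Theorem 1.*

**Part (a).** Write $\|w\|_\rho^2=\|Xw\|^2/\rho$. Let $\Pi$ be the projection along $\mathcal F$ onto $\{w:Xw\perp X\mathcal F\}$. Then $K_0\Pi=K_0$ and $\|\Pi w\|_\rho=\min_{g\in\mathcal F}\|w-g\|_\rho$. We claim that

$$\varphi\|K_1w\|^2\lesssim\|w\|_\rho^2+\|K_0w\|^2,\qquad\varphi\|\Pi w\|_\rho^2\lesssim\|K_0w\|^2 .\tag{6}$$

For $\rho\ge N^{4/3}$, (A2) gives $\|w\|^2/\rho\lesssim\|w\|_\rho^2+\|K_0w\|^2$. The first inequality then follows from (3) with $\ell=\min(\sqrt\rho,N)$, because $\varphi=\ell/\rho$. Decreasing $\rho$ below $N^{4/3}$ only weakens that inequality. The second follows from (A2), (4) and $\varphi\le\rho/N^2$.

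Let $e^k=M^ke^0$ with $M^\infty e^0=0$, so that $e^k\to0$ geometrically. Define

$$x^{k+1}=(K^TK+\rho^{-1}X^TX)^{-1}K^TJe^k,\qquad f^k=-\sum_{j>k}x^j .$$

By (2), $e^{k+1}=Kx^{k+1}+(I-D)e^k$. Hence $e^k=K_1x^k+K_0f^k$ for $k\ge1$. Substituting this into the definition of $x^{k+1}$ gives

$$K_1^TK_1(x^{k+1}-x^k)+\rho^{-1}X^TXx^{k+1}+K_0^TK_0f^{k+1}=0,\qquad f^{k+1}=f^k+x^{k+1}.\tag{7}$$

This is the implicit Euler scheme for a damped oscillator whose mass sits on the jump set.

Put

$$E_k=\|e^k\|^2=\|K_1x^k\|^2+\|K_0f^k\|^2,\qquad H_k=2\langle K_1\Pi f^k,K_1x^k\rangle+\|\Pi f^k\|_\rho^2 .$$

Testing (7) against $2x^{k+1}$ gives

$$E_k-E_{k+1}=\Delta_k:=\|K_1(x^{k+1}-x^k)\|^2+2\|x^{k+1}\|_\rho^2+\|K_0x^{k+1}\|^2 .$$

Testing it against $2\Pi f^{k+1}$ gives

$$H_{k+1}-H_k=-2\|K_0f^{k+1}\|^2+2\langle K_1\Pi x^{k+1},K_1x^k\rangle-\|\Pi x^{k+1}\|_\rho^2 .$$

By (6) and $\varphi\le1$, the squared norms of $K_1x^{k+1}$, $K_1\Pi x^{k+1}$ and $K_1x^k$ are all $O(\Delta_k/\varphi)$. Likewise $\|\Pi f^k\|_\rho^2\lesssim E_k/\varphi$ and $\|K_1\Pi f^k\|^2\lesssim E_k/\varphi^2$. So for some $C_1\ge2$,

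$$H_{k+1}-H_k\le-2E_{k+1}+C_1\Delta_k/\varphi,\qquad|H_k|\le C_1E_k/\varphi .$$

Let $\eta=\varphi/(2C_1)$ and $\mathcal E_k=E_k+\eta H_k$. Then $\frac12E_k\le\mathcal E_k\le\frac32E_k$, and

$$\mathcal E_{k+1}-\mathcal E_k\le-2\eta E_{k+1}\le-\eta\,\mathcal E_{k+1}.$$

Therefore $E_k\le3(1+\eta)^{1-k}E_1\le4(1+\eta)^{-k}\|e^0\|^2$, which proves (a).

**Part (b).** If $\operatorname{Re}s\ge0$, then $1-\operatorname{Re}\frac1{1+s}\le\operatorname{Re}s+|s|^2$. By Lemma 2.1, it suffices to find a root $s\ne0$ with

$$\operatorname{Re}s\ge0,\qquad\operatorname{Re}s+|s|^2\lesssim\varphi .\tag{8}$$

For real $s$, let $q_1(s)\le q_2(s)\le\cdots$ be the eigenvalues of $Q(s)$. They are continuous in $s$.

*The case $\rho\le N^{4/3}$.* We have $q_{h+1}(0)>0$. On the span of the first $h+1$ eigenvectors of $L=K^TK$, we have $\|Kw\|^2\lesssim N^{-2}\|w\|^2$. For large $N$, (A2) then gives $\|Xw\|^2\gtrsim\|w\|^2$ on that span. So $Q(s_1)$ is negative definite there for $s_1=C_2\rho/N^2\le1$, if $C_2$ is large enough. Hence $q_{h+1}$ vanishes in $(0,s_1)$, and (8) holds.

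*The case $\rho\ge N^2$.* For small $s>0$, $Q(s)$ is negative definite on $\mathcal F$, so $q_2(s)<0$. For $w\perp\mathbf 1$, (A2) and (5) give $\|Xw\|^2\le C_3(N^2\|K_0w\|^2+N\|K_1w\|^2)$. With $s_1=2C_3N/\rho$, we get

$$\langle Q(s_1)w,w\rangle\ge\tfrac12s_1^2\|K_1w\|^2+(1-2C_3^2N^3/\rho^2)\|K_0w\|^2 .$$

Thus $q_2(s_1)>0$ for large $N$, and (8) holds again.

*The case $N^{4/3}\le\rho\le N^2$.* Put $\ell=\sqrt\rho$ and $k_1=\lceil(N/\ell)^{d-1}\rceil$. We find a nonreal root in five steps.

*Step 1: choice of frequency.* By Lemma 2.3, $\sigma_j\asymp1/\ell$ for $hk_1\le j\le2hk_1$. By pigeonhole, there is $\omega$ with $\omega^2\asymp1/\ell$ such that at least $ck_1$ of these values lie in $[\omega^2,(1+c_0)\omega^2]$. Note that $\omega\lesssim N^{-1/3}$. Put

$$\tau=\omega/\rho\asymp\omega^5,\qquad A=DP_\omega D,\qquad R=2G_\omega-I .$$

The corresponding eigenvectors of $A$ span a space $\mathcal W\subseteq\operatorname{Im}D$ with

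$$\dim\mathcal W\gtrsim k_1,\qquad\|(2A-I)x\|\le\tfrac12c_0\|x\|\quad(x\in\mathcal W).\tag{9}$$

We will also use $\Gamma^2=4G_\omega(I-G_\omega)\preceq4(P_\omega-G_\omega)$ and the identity

$$\langle(I-G_\omega)g,g\rangle=\min_f\ \|g-K_\omega f\|^2+\tau\|Xf\|^2 .\tag{10}$$

*Step 2: a Fourier bound.* Let $\psi_\nu$, for $\nu\in\{0,\dots,mN-1\}^d$, be the orthonormal product-cosine eigenvectors of $L$. Their eigenvalues are $\mu_\nu=\sum_i4\sin^2\frac{\pi\nu_i}{2mN}$. Put $g_\nu=K_1\psi_\nu$ and $A'=\omega^2D+(1-\omega^2)A$, so that $\|A'\|\le1$.

Let $\phi\in\operatorname{Im}D$ be real or complex, and choose $w\perp\mathbf 1$ with $K_\omega w=P_\omega\phi$. Then $K_\omega^TK_\omega w=\omega K_1^T\phi$ and $\omega K_1w=A\phi$. It follows that

$$Lw=\omega^{-1}K_1^TA'\phi .$$

Let $f$ be the part of $w$ carried by the modes with $\mu_\nu>\tau$. Applying (10) to $P_\omega\phi$ gives

$$\langle(P_\omega-G_\omega)\phi,\phi\rangle\le\|K(w-f)\|^2+\tau\|Xf\|^2 .$$

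By (A2) and $\tau N^{4/3}\le\omega$, we have $\tau\|Xf\|^2\lesssim\tau\|f\|^2+\omega\|K_0f\|^2$. Also $\|K_0f\|\le\|\phi\|+\|K(w-f)\|$. Hence

$$\langle(P_\omega-G_\omega)\phi,\phi\rangle\lesssim\omega\|\phi\|^2+\omega^{-2}\sum_{\nu\ne0}\frac{\min(\mu_\nu,\tau)}{\mu_\nu^2}\,|\langle A'\phi,g_\nu\rangle|^2 .\tag{11}$$

*Step 3: applying Lemma 2.4.* Group the nonzero frequencies into shells $\Sigma_t=\{\nu:d/t^2<\mu_\nu\le4d/t^2\}$, for $t=1,2,4,\dots$. A nonempty shell has $t\lesssim N$ and $|\Sigma_t|\lesssim(N/t)^d$.

Let $f$ lie in the span of a shell. On each grid line, $f$ is a combination of $O(N/t)$ orthonormal cosines whose increments are $O(N^{-1/2}/t)$. Each line contains fewer than $m$ jump edges. So Cauchy–Schwarz gives $\|K_1f\|^2\lesssim t^{-3}\|f\|^2$. By duality,

$$\sum_{\nu\in\Sigma_t}|\langle A'\phi,g_\nu\rangle|^2\lesssim t^{-3}\|\phi\|^2 .\tag{12}$$

Inserting (12) in (11) yields

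$$\|D(P_\omega-G_\omega)D\|\lesssim\omega+\omega^{-2}\sum_t\min(t^{-1},\tau t)\lesssim\omega+\omega^{-2}\sqrt\tau\lesssim\sqrt\omega .$$

In particular $\|\Gamma D\|\lesssim N^{-1/12}$. For $x\in\mathcal W$ we have $DRx=(2A-I)x-2D(P_\omega-G_\omega)Dx$. By (9), both hypotheses of Lemma 2.4 hold for large $N$. Let $V$ be the matrix it provides, with $k\gtrsim k_1$ columns.

*Step 4: low frequencies are almost orthogonal to $V$.* We claim that

$$\|V^*A'g_\nu\|^2\lesssim N^{-1}t^{-2}\big(\sqrt{\ell/t}+\sqrt\omega\big)\qquad(\nu\in\Sigma_t,\ t\ge\ell).\tag{13}$$

By Lemma 2.4(i) and $G_\omega\preceq P_\omega$,

$$\|V^*A'g_\nu\|\le\|V^*g_\nu\|+\|(I-P_\omega)g_\nu\|\le5\langle(I-G_\omega)g_\nu,g_\nu\rangle^{1/2}.$$

So it suffices to find a good test image in (10).

Put $\alpha=N^{-d/2}/t$. On each jump face, $g_\nu$ is $O(\alpha)$ and changes by $O(\alpha/t)$ between neighboring edges. Let $b=\min(\sqrt{\ell t},\tau^{-1/2},N/2)$. Then $1\le b\le t$ and $b\asymp\min(\sqrt{\ell t},\tau^{-1/2})$.

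For a jump face $F$, take the cell containing the forward endpoints of its edges. For a pixel $x$ in that cell, let $e_x$ be the edge of $F$ on the same grid line. Let $x_\perp$ be the distance from $x$ to the pixel layer touching $F$, and let $x_\parallel$ be its distance to the $2(d-1)$ lateral boundary layers of the cell. Define

$$f_F(x)=\omega^{-1}g_\nu(e_x)\,(1-x_\perp/b)_+\,\min(1,x_\parallel/b),$$

and extend it by zero outside the cell. The only face on which $Kf_F$ can be nonzero is $F$.

Let $f=\sum_Ff_F$, a sum of boundedly many terms. Then $\omega K_1f=g_\nu$ except on $O(bN^{d-2})$ edges, and $f$ is supported on $O(bN^{d-1})$ pixels. Since $\omega^{-2}\asymp\ell$,

$$\|g_\nu-\omega K_1f\|^2\lesssim\alpha^2bN^{d-2},\qquad\|K_0f\|^2\lesssim\alpha^2N^{d-1}\ell/b,\qquad\|f\|^2\lesssim\alpha^2N^{d-1}\ell b .$$

By (A2), the minimum in (10) is therefore

$$\lesssim\alpha^2N^{d-1}\big(b/N+\ell/b+\tau\ell b\big).$$

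Since $t\lesssim N$ and $\ell\sqrt\tau=\sqrt\omega$, this proves (13).

*Step 5: conclusion.* Sum (11) over the columns of $DV$, and note that $\omega^{-2}\tau\asymp\omega/\ell$. Use (12) for $t<\ell$ and (13) for $t\ge\ell$. This gives

$$\|\Gamma DV\|_F^2\lesssim\omega k+\frac\omega\ell\Big(k\sum_{t<\ell}t+\sum_{\ell\le t\lesssim N}N^{d-1}t^{2-d}\big(\sqrt{\ell/t}+\sqrt\omega\big)\Big).$$

The sums run over dyadic $t$. In the second one, $N^{d-1}t^{2-d}\le\ell k_1$ because $d\ge2$. Hence

$$\|\Gamma DV\|_F^2\lesssim\omega k+\omega k_1(1+\sqrt\omega\log N)\lesssim\omega k .$$

By Lemma 2.4(ii), $Z_\omega$ has an eigenvalue $\zeta$ with $|\zeta^2+1|\le\frac12$ and $0\le1-|\zeta|^2\lesssim\omega$. In particular $|1\pm\zeta|\ge\frac34$. By Lemma 2.1, $s=\omega(1-\zeta)/(1+\zeta)$ is a nonzero root. It satisfies

$$|s|\lesssim\omega,\qquad0\le\operatorname{Re}s=\omega\frac{1-|\zeta|^2}{|1+\zeta|^2}\lesssim\omega^2 .$$

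Since $\omega^2\asymp\rho^{-1/2}=\varphi$, this proves (8).

**Part (c).** Part (a) gives $\gamma\gtrsim\varphi$, and part (b) gives $\gamma\lesssim\varphi$. Maximizing $\varphi$ gives (c1). The map $\zeta\mapsto1-\alpha(1-\zeta)$, applied to the eigenvalue in (b), gives (c2). Finally, $\cos^2\theta_F$ is the largest eigenvalue below $1$ of $DP_\omega D$ at $\omega=1$. By Lemma 2.3 it equals $1/(1+\sigma_h)$, with $\sigma_h\asymp1/N$. This gives (c3). □

## 3 Relation to prior work

### 3.1 Condition numbers and mesh dependence

For smooth, strongly convex losses and under rank conditions on $K$, optimally tuned ADMM needs on the order of $\sqrt\kappa$ iterations per digit [6, 7]. Here $\kappa$ is a condition number, and the bound is tight in the worst case. For one-dimensional TV denoising, [6] gives $O(N)$ iterations at $\rho\asymp N$.

For $d\ge2$ the rank conditions fail. Formally substituting the smallest nonzero singular value of $K$ suggests the same tuning. Theorem 1 shows that on cartoons this tuning loses a factor of order $N^{1/3}$.

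Jacobs, Léger, Li and Osher [10] prove sublinear rates for TV denoising that do not depend on the grid. Those bounds are global but polynomial in the inverse accuracy, while ours is local and logarithmic. Bartels and Milicevic [11] compare mesh-dependent penalties numerically.

### 3.2 Local linearization and Friedrichs angles

The reduction to a linear recurrence after identification is known [1, 4, 8]. Erseghe [9] gives separate bounds for its real and nonreal eigenvalues.

The cosine of the Friedrichs angle is the exact rate of Douglas–Rachford for two subspaces [2]. It is also the local rate when both functions are locally polyhedral [3, 4], a class that excludes the squared loss. For isotropic TV with equality constraints, [5] bounds the rate by the cosine of a principal angle plus a term of order $1/\rho$. To our knowledge, no earlier work determines the order of the local rate for (1) jointly in $N$ and $\rho$.

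**Comparison with [1].** Theorem 1(c2) of [1] requires a Jacobian of spectral radius less than $1$. This never holds in our setting, because $M$ fixes any circulation around a grid square inside a cell. Part (a) does not need that hypothesis.

Theorem 1(c3) of [1] obtains the Friedrichs rate by replacing $M$ with its limit as $\rho\to\infty$. That replacement loses the eigenvalues that tend to $1$. The true speed for large $\rho$ has order $N/\rho$, and so tends to zero. It has the order of the Friedrichs speed only when $\rho\asymp N$ or $\rho\asymp N^2$, and it is of larger order in between.

### 3.3 Origins of the techniques

The cross term in part (a) is a classical device for damped wave equations; see, for example, [13]. Lemma 2.3 is a discrete, order-of-magnitude form of the Weyl law for Steklov eigenvalues [15]. Kahan [14] used the logarithmic cost of triangular truncation to locate the spectra of nearly Hermitian matrices. Fractional powers of the mesh size also arise when optimized Schwarz methods are tuned [12].

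## 4 An exactly solvable instance

The constants in Theorem 1 were not optimized. For a straight edge, the leading constants can be computed.

**Setting.** Let $X=I$ and $m=2$. Let $y=-1$ where $x_1\le N$ and $y=1$ elsewhere, and let $0<\lambda<N$. Then $w^*=(1-\lambda/N)y$. Assumption (A1) holds with $\beta$ rising linearly from the outer boundary to the jump.

**Proposition 4.1.** *If $N\to\infty$ and $\rho/N^{4/3}\to t\in(0,\infty)$, then*

$$N^{2/3}\gamma(\rho)\to\min\{\pi^2t/4,\ (8t)^{-1/2}\}.$$

*Hence the asymptotically optimal penalty and speed are*

$$\rho\sim(2/\pi^4)^{1/3}N^{4/3}\approx0.27\,N^{4/3},\qquad\gamma\sim(\pi^2/32)^{1/3}N^{-2/3}\approx0.68\,N^{-2/3}.$$

*Proof.* By Lemma 2.1, $\gamma$ is the minimum of $\log|1+s|$ over nonzero roots. Decompose images by their tangential cosine, with Laplace eigenvalue $\xi^2$, and by parity across the jump. Let $L_N$ be the Laplacian of the path $\{1,\dots,N\}$, and let $e_N$ be its last coordinate vector. On even and odd images, $Q(s)$ reduces respectively to

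$$L_N+\xi^2-s/\rho\qquad\text{and}\qquad L_N+2s^2e_Ne_N^T+\xi^2-s/\rho .$$

*Real roots.* These are nonnegative. The smallest positive even root is $4\rho\sin^2\frac\pi{4N}\sim\pi^2\rho/(4N^2)$. A smaller positive odd root would need $\xi=0$, with $s/\rho$ the lowest eigenvalue of $L_N+2s^2e_Ne_N^T$. That eigenvalue is at most $2s^2/N$. So $s\ge N/(2\rho)\gg N^{-2/3}$, a contradiction.

*Nonreal roots.* Their null vectors $w$ are odd and can be normalized by $w_N=1$. Put $a=\|w\|^2$ and $b=\langle L_Nw,w\rangle$. Then $s$ and $\bar s$ solve $2s^2-as/\rho+b+\xi^2a=0$, so

$$\operatorname{Re}s=a/(4\rho),\qquad2|s|^2=b+\xi^2a .\tag{14}$$

Suppose $\log|1+s|=O(N^{-2/3})$. Then $a=O(N^{2/3})$ and $b+\xi^2a=O(N^{-2/3})$. Telescoping $|w_j|^2$ gives $1\le a/N+2\sqrt{ab}$, so $4ab\ge1-o(1)$. Thus $a$ has order $N^{2/3}$, both $b$ and $|s|^2$ have order $N^{-2/3}$, and $\xi^2=O(N^{-4/3})$.

Put $\alpha=\xi^2-s/\rho$ and $w_{N+1}=1-2s^2$. Then $w_{j+1}-2w_j+w_{j-1}=\alpha w_j$ for $2\le j\le N$. Consequently

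$$(w_{j+1}-w_j)^2-\alpha w_jw_{j+1}$$

does not depend on $j$. Its average over $j<N$ is $O(N^{-5/3})$, and its value at $j=N$ is $4s^4-\xi^2+O(N^{-5/3})$. Hence $\xi\sim2|s|^2$. Now (14) gives $\frac1{4\xi a}+\xi a\le1+o(1)$, so $\xi a\to\frac12$. Therefore

$$\log|1+s|\sim\frac1{8\rho\xi}+\frac\xi4\ge\frac1{\sqrt{8\rho}}.\tag{15}$$

*Attainment.* Choose $\xi\sim(2\rho)^{-1/2}$. This is possible because the small values of $\xi$ are spaced by $O(1/N)$. Put $s=\zeta\sqrt{\xi/2}$ with $|\zeta|\le2$, and define $\kappa$ analytically by $2\sinh(\kappa/2)=\sqrt{\xi^2-s/\rho}$. Then $\kappa\sim\xi$ uniformly in $\zeta$.

The sequence $w_j=\cosh(\kappa(j-\frac12))$ gives an odd null vector if $w_{N+1}/w_N-1+2s^2=0$. Since $N\xi$ has order $N^{1/3}$, the left side divided by $\xi$ converges uniformly to $1+\zeta^2$. Hurwitz's theorem gives a root with $\zeta\to i$. For this root, $\|w\|^2/|w_N|^2\sim1/(2\xi)$. By (14), it attains the bound in (15) asymptotically.

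This proves the limit. By Theorem 1(c1), the optimum is found by maximizing the limit over $t$. □

## 5 Concluding remarks

Near a nondegenerate cartoon, ADMM is the implicit Euler scheme for a damped oscillator whose mass lies on the jump set. This determines its speed, up to constants, for every penalty. Balancing diffusion inside the regions against waves along their boundaries gives $\rho\asymp N^{4/3}$ and $\Theta(N^{2/3})$ iterations per digit.

As in [1], the analysis is local. We do not bound the time needed to identify the jump set, and we do not treat runs that converge to a degenerate fixed point. The theorem also leaves open isotropic penalties and solutions whose regions stay small as $N$ grows.
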